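\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ii}{\mathfrak{i}}

\title{Corners and Universality in Optimal Control\\ for Control-Affine Systems with One Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate how irregular an energy-minimizing control can be for a control-affine system with drift and one unconstrained control. Our main result is a universality theorem. Given $\varepsilon>0$, take a generic system with sufficiently many states and a generic initial point. Then, on a short interval $(0,T]$, \emph{every} function $g$ with $|g|\le1$ and $|t\dot g|\le1$ lies within $\varepsilon$ of an optimal control. Such systems also have optimal controls that belong to no $L^p$ with $p>2$. Both statements hold for generic homogeneous systems on $SU(d)$ when $d$ is large. For homogeneous systems we also find the exact dimensions in which regularity is first lost: all optimal controls are analytic with at most 4 states and bounded with 5 states, while jumps can occur with 5 states and unbounded controls with 6. Without homogeneity, optimal trajectories with corners occur for an open set of systems with 3 states.
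\end{abstract}

\section{Introduction}

In~\cite{CMW}, Clelland, Moseley and Wilkens studied point-affine distributions carrying a quadratic cost. In rank one, such a structure on an $n$-manifold $M$ is given locally by two pointwise independent smooth vector fields, the drift $v_0$ and a unit control field $v_1$. The associated control system and energy are
\begin{gather}\label{sys}
\dot x=v_0(x)+u\,v_1(x),\qquad E(u)=\frac12\int u(t)^2\,dt .
\end{gather}
We admit all controls in $L^2$. A control, or its trajectory, is \emph{optimal} if it minimizes $E$ among all controls with the same initial point, final point and duration.

The homogeneous structures with $n=2,3$ are classified in~\cite{CMW}, and their trajectories are obtained from the smooth Hamiltonian system supplied by Pontryagin's maximum principle. An optimal trajectory may also be \emph{singular}, and then it need not come from this system. Our purpose is to find out what optimal controls can look like once these trajectories are taken into account.

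Some irregularity is to be expected in specially built examples. Sussmann~\cite{Su} showed that any measurable control with values in $[-1,1]$ is time-optimal for a suitably chosen smooth system, and conditions that exclude unbounded optimal controls are studied in~\cite{ST}. For generic systems, the known results point towards regularity. With two or more controls, a generic system has no nontrivial singular minimizers among bounded controls~\cite{CJT}. With one control, the bounded singular controls of a generic system are smooth away from a countable set of times~\cite{BK97,BS}. Stable chattering and chaos are known for extremals of problems with control constraints~\cite{Ku,ZLH}, but~\eqref{sys} has no constraint and a strictly convex cost. In the driftless, sub-Riemannian case, minimizers never have corners~\cite{HL}, and the non-smooth minimizers of~\cite{CJM,RSS} occur in special structures.

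We will see that with drift and one control the picture is very different. We call $(v_0,v_1)$ \emph{$N$-free} at $x_0$ if the iterated brackets span $T_{x_0}M$, and those of length at most $N$ satisfy at $x_0$ only the linear relations that hold in the free Lie algebra. This is an open condition, and when $n$ is large it holds at generic points of generic systems. We prove the following.
\begin{itemize}\itemsep=2pt
\item For every $\varepsilon>0$ there is an $N$ such that, if the system is $N$-free at $x_0$ and $T$ is small, then every function $g$ on $(0,T]$ with $|g|\le1$ and $|t\dot g|\le1$ is uniformly within $\varepsilon$ of an optimal control from $x_0$ (Theorem~\ref{thm-univ}). In Sussmann's theorem the system depends on the control. Here a single generic system serves for all $g$.
\item If an iterated primitive of $g\in L^2$ solves a polynomial ODE with a Fuchs-type bound at $t=0$, then $g$ agrees near $t=0$, to any prescribed order, with an optimal control of every sufficiently free system (Theorem~\ref{thm-fuchs}). In particular, such systems have optimal controls lying in no $L^p$ with $p>2$.
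\item For homogeneous systems, every optimal control is analytic if $n\le4$ and bounded if $n\le5$. Both bounds are sharp (Theorem~\ref{thm-homog}).
\item An explicit condition on brackets of length at most four produces optimal trajectories with corners. It is met by an open set of systems with $n=3$ (Theorem~\ref{thm-local} and Corollary~\ref{cor-three}).
\end{itemize}

Several of our tools are classical. We use Goh's device of treating the primitive of $u$ as the control. Optimality of short nondegenerate singular arcs is proved in~\cite{BK93,LS}, and saddle points of the field of singular directions appear in~\cite{ZZ}. The idea of forcing a relation by integrating its square is found in Mani\`a's example~\cite{Ma} and in~\cite{LS,CJM}. Hakavuori~\cite{Ha} showed that trajectories of polynomial ODEs lift to abnormal curves in Carnot groups. The main new points here are to prove optimality up to a highly degenerate time without any knowledge of the higher-order terms of the system, and to pass from solutions of ODEs to arbitrary functions.

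Throughout, the constants in $O(\cdot)$ and $\lesssim$ do not depend on $t$, on the small duration $T$, or on the competing trajectory.

\section{Singular trajectories with one control}

\subsection{Extremals of finite energy}

For a word $I$ in the letters $0,1$, set $v_{iI}=[v_i,v_I]$, and define $h_I(\lambda)=\langle\lambda,v_I\rangle$ on $T^*M$. The endpoint map is $C^1$ on an open subset of $L^2$. By the Lagrange multiplier rule, an optimal trajectory lifts to a solution $\lambda(t)$ of $\dot\lambda=\vec h_0+u\vec h_1$, so that
\begin{gather*}
\dot h_I=h_{0I}+u\,h_{1I},
\end{gather*}
and one of two alternatives holds. Either $u=h_1$, and then $u$ is smooth (analytic, if the system is). Or $\lambda\ne0$ and $h_1\equiv0$, and we call $\lambda$ a \emph{singular extremal}. We abbreviate
\begin{gather*}
a=h_{110},\qquad b=h_{010},\qquad A=h_{1110},\qquad B=h_{0110}=h_{1010},\qquad C=h_{0010}.
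\end{gather*}
Along a singular extremal $h_{10}\equiv0$, and almost everywhere
\begin{gather}\label{ab}
b+ua=0,\qquad \dot a=B+uA,\qquad \dot b=C+uB .
\end{gather}

\begin{Lemma}\label{lem-basic}
Consider a singular extremal with $u\in L^2$, and a time $t_0$.
\begin{enumerate}\itemsep=0pt
\item[\rm(1)] If $a(t_0)\neq0$, then $u$ is smooth near $t_0$, and analytic if the system is.
\item[\rm(2)] If $a(t_0)=0$, then $b(t_0)=0$.
\item[\rm(3)] If $a(t_0)=0$ and $(A,B)(t_0)\ne(0,0)$, then $u$ is essentially bounded near $t_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take $t_0=0$. In (1), $\lambda$ solves the ODE $\dot\lambda=\vec h_0-(b/a)\vec h_1$. For (2), the Cauchy--Schwarz inequality gives $\int_0^t(1+|u|)=o(|t|^{1/2})$, so $a=o(|t|^{1/2})$. If $b(0)\neq0$, then $|u|\gtrsim|t|^{-1/2}$, which contradicts $u\in L^2$.

For (3), first suppose that $A(0)=0$. Then $A=o(|t|^{1/2})$, so $a=B(0)t+o(t)$ and $B/a$ has the sign of $t$. The equation $\dot b=C-(B/a)b$ then gives $b=O(t)$. Hence $u=-b/a$ is bounded.

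Now suppose that $A(0)\ne0$. Almost everywhere on $\{a=0\}$ we have $\dot a=0$, so $u=-B/A$ there. Choose $K$ so large that, near $t=0$, the inequality $|u|\ge K$ implies $|\dot a|\geq1$ and $|\dot b|\le K|\dot a|$. Suppose that $a(t_1)\ne0$ and $|u(t_1)|>2K$ for some $t_1$ very close to $0$. Follow the extremal from $t_1$ in the direction of time in which $|a|$ decreases. As long as $a\neq0$ and $|u|\ge K$, the function $|a|$ keeps decreasing, and
\begin{gather*}
|b|\ge|b(t_1)|-K|a(t_1)|>K|a(t_1)|\ge K|a| .
\end{gather*}
So $|u|>K$ persists, and within time $|a(t_1)|$ we reach a point where $a=0$ and $b\ne0$. (If $0$ is an endpoint of the time interval, we cannot run past it, because $a(0)=0$.) This contradicts~(2).
\end{proof}

\subsection{Corners and unbounded controls}

Choose coordinates $(\theta,y)\in\R\times\R^{n-1}$, centered at a point $x_0$, in which $v_1=\partial_\theta$. The system becomes
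\begin{gather}\label{goh}
\dot\theta=f^0(\theta,y)+u,\qquad \dot y=f(\theta,y).
\end{gather}
We will repeatedly use Hardy's inequality, which follows from one integration by parts. Let $\|\cdot\|$ denote the norm of $L^2((0,T),dt/t)$. If $\psi$ is locally absolutely continuous, $\psi(T)=0$, and $t^\kappa\psi=O(t^\epsilon)$ for some $\epsilon>0$, then
\begin{gather}\label{hardy}
|\kappa|\,\|t^\kappa\psi\|\le\|t^{\kappa+1}\dot\psi\|.
\end{gather}

For the rest of this section we assume that
\begin{gather}\label{crit}
v_1,\ v_{10}\ \text{are independent at }x_0,\qquad h_1=h_{10}=a=b=0\ \text{ at some }\lambda_0\in T^*_{x_0}M .
\end{gather}
Then $\lambda_0=(0,p_0)$, and by straightening the nonzero vector field $\partial_\theta f(0,y)$ we can arrange that it is constant. Thus $\partial_\theta\partial_yf=O(\theta)$.

Let $(\theta_*,y_*)$ be a trajectory on $[-T,T]$ that passes through $x_0$ at $t=0$. Define $p(t)$ and $h$ by
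\begin{gather}\label{adj}
h(t,\theta,y)=\langle p(t),f(\theta,y)\rangle,\qquad \dot p=-\partial_yh(t,\theta_*,y_*),\qquad p(0)=p_0 .
\end{gather}
Let $(\theta,y)=(\theta_*+\phi,y_*+\xi)$ be a second trajectory with the same endpoints, and suppose that both stay in a fixed small neighborhood of $x_0$. The function
\begin{gather*}
\frac{d}{dt}\langle p,\xi\rangle=h(t,\theta,y)-h(t,\theta_*,y_*)-\partial_yh(t,\theta_*,y_*)\,\xi
\end{gather*}
has integral zero. Setting $W=h(t,\theta,y_*)-h(t,\theta_*,y_*)$ and expanding in $\xi$, we obtain
\begin{gather}\label{master}
\int W\,dt\lesssim\int\big(|\xi|^2+|\xi|\,|\theta_*\phi|+|\xi|\,\phi^2\big)\,dt .
\end{gather}
Moreover $|\dot\xi|\lesssim|\phi|+|\xi|$. Gronwall's inequality, and~\eqref{hardy} with $\kappa=\frac12$ on each half of the interval, give
\begin{gather}\label{xi}
\max|\xi|\lesssim T\max|\phi|,\qquad \int|\xi|^2\,dt\lesssim\int t^2\phi^2\,dt .
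\end{gather}
We apply these estimates in two cases.

\medskip
{\bf Case 2.1.} Suppose that $A\ne0$ and $B^2>AC$ at $\lambda_0$. Let $u_-$, $u_+$ be the roots of $Au^2+2Bu+C$, in either order. After changing the sign of $v_1$ and then that of $\lambda_0$ if necessary, we may assume that $j=u_+-u_->0$ and $A_0=A(\lambda_0)>0$.

The vector field $Z=a\vec h_0-b\vec h_1$ on $T^*M$ vanishes at $\lambda_0$. Its linearization has rank two, and $\vec h_0+u_\pm\vec h_1$ are eigenvectors with eigenvalues $B+Au_\pm=\pm A_0j/2$. The stable and unstable manifolds of $\lambda_0$ are therefore smooth curves tangent to these vectors. Since $Zh_{10}=0$ and $Zh_1=-ah_{10}$, both $h_{10}$ and $h_1$ vanish on them. On each curve $a$ is a local coordinate, so $-b/a$ and $Z/a$ extend smoothly through $\lambda_0$.

We follow $Z/a$ along the stable curve for $t\le0$ and along the unstable curve for $t\ge0$. This gives a singular extremal $(0,p(t))$ whose control $u_*$ is smooth on $[-T,0]$ and on $[0,T]$, with
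\begin{gather*}
u_*(0^\pm)=u_\pm,\qquad a(t)=\tfrac12A_0j|t|+O(t^2).
\end{gather*}
Let $u$ be a competitor with $E(u)\le E(u_*)$, and put $m=\max|\phi|$ and $D=\int\dot\phi^2dt$. Since $E(u_*)\lesssim T$, the competitor stays within $O(T)$ of $x_0$, and $D\lesssim T$. By~\eqref{goh} and~\eqref{xi}, $u-u_*=\dot\phi+O(m)$. An integration by parts gives
\begin{gather*}
0\ge E(u)-E(u_*)=\frac12\int(u-u_*)^2dt+\int u_*(u-u_*)\,dt\ge\frac D2-j\phi(0)-O(Tm).
\end{gather*}
So a competitor must have $\phi(0)$ large compared with $D$. This prevents $\phi$ from becoming very negative:
\begin{gather*}
\phi(t)\ge\phi(0)-\sqrt{D|t|}\ge\frac{D}{4j}-j|t|-O(Tm).
\end{gather*}
Taylor's formula gives $W=\frac12\phi^2\big(a+\frac13\hat A\phi\big)$ with $\hat A=A_0+O(T)$. Because $\frac12>\frac13$, it follows that
\begin{gather*}
W\ge c\,(|t|+D)\phi^2-O(Tm)\phi^2
\end{gather*}
for some constant $c>0$. By~\eqref{xi} and $\theta_*=O(t)$, the right side of~\eqref{master} is $O(T)\int(|t|+m)\phi^2dt$. Hence, for small $T$,
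\begin{gather}\label{up}
\int(|t|+D)\phi^2\,dt\lesssim TmI,\qquad\text{where } I=\int\phi^2\,dt .
\end{gather}
Suppose that $\phi\not\equiv0$. At most half of $I$ comes from the interval $|t|\le I/(4m^2)$, and $m^2\le2\sqrt{ID}$. Therefore $\int|t|\phi^2dt\ge I^2/(8m^2)\ge Im^2/(32D)$, and the left side of~\eqref{up} is at least
\begin{gather*}
I\left(D+\frac{m^2}{32D}\right)\ge\frac{mI}{3}.
\end{gather*}
For small $T$ this contradicts~\eqref{up}. So $\phi\equiv0$, $\xi\equiv0$ and $u=u_*$.

\medskip
{\bf Case 2.2.} Suppose that $A=B=0$, $C\ne0$ and $\mu=h_{11110}\ne0$ at $\lambda_0$. We may take $\mu>0$. Replacing $v_0$ by $f=v_0-f^0v_1$ changes each of the brackets involved by a combination of the six brackets that $\lambda_0$ annihilates. So we may compute these eight values using $f$.

Let $c=(-3C/\mu)^{1/3}$, and let $J_t$ be the closed interval with endpoints $\frac12c|t|^{2/3}$ and $2c|t|^{2/3}$. Given a continuous function with $\theta(t)\in J_t$, solve $\dot y=f(\theta,y)$, $y(0)=0$, together with~\eqref{adj}. The solution $z=(y,p)$ satisfies $z(t)=z(0)+t\dot z(0)+O(|t|^{5/3})$. Put $F(t,\vartheta)=\partial_\theta h(t,\vartheta,y(t))$. Then $F_t=\Gamma(z(t),\theta(t),\vartheta)$, where
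\begin{gather*}
\Gamma(z,\theta,\vartheta)=\big\langle p,[f(\theta,\cdot),\partial_\theta f(\vartheta,\cdot)](y)\big\rangle .
\end{gather*}
At $(z(0),0,0)$ we have $\Gamma=b=0$, $\Gamma_\theta=0$, $\Gamma_\vartheta=B=0$ and $\Gamma_z\dot z(0)=C$. Consequently
\begin{gather*}
F_t=Ct+O\big(|t|^{4/3}+\vartheta^2\big),\qquad F_{t\vartheta}=O\big(|t|^{2/3}+|\vartheta|\big),\qquad F(0,\vartheta)=\tfrac16\mu\vartheta^3+O(\vartheta^4).
\end{gather*}
It follows that $F=\frac16\mu\vartheta^3+\frac12Ct^2+O(|t|^{7/3})$ on $J_t$, and that for all small $\vartheta$,
\begin{gather}\label{convex}
F_\vartheta\ge\tfrac14\mu\vartheta^2-O(|t|^{5/3}).
\end{gather}
So $F(t,\cdot)$ has a unique zero $\tilde\theta(t)$ in $J_t$, and $d\tilde\theta/dt=-F_t/F_\vartheta=O(|t|^{-1/3})$. The map $\theta\mapsto\tilde\theta$ is continuous and compact in the uniform norm. By Schauder's theorem it has a fixed point $\theta_*$. The corresponding control $u_*$ has energy $O(T^{1/3})$, and it is unbounded because $|\theta_*|\gtrsim|t|^{2/3}$.

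A competitor with no greater energy stays close to $x_0$. By~\eqref{convex},
\begin{gather*}
W=\phi^2\int_0^1(1-s)F_\vartheta(t,\theta_*+s\phi)\,ds\gtrsim|t|^{4/3}\phi^2+\phi^4 .
\end{gather*}
Then~\eqref{xi} gives $\int|\xi|^2dt\lesssim T^{2/3}\int W\,dt$. By~\eqref{master} and the Cauchy--Schwarz inequality, $\int W\,dt\lesssim T^{1/3}\int W\,dt$. Once again $\phi\equiv0$ for small $T$.

\medskip
We have proved the following theorem.

\begin{Theorem}\label{thm-local}
Assume~\eqref{crit}. In each of the following cases, and for all small $T$, there is a trajectory on $[-T,T]$ with $x(0)=x_0$ that is the unique optimal trajectory between its endpoints.
\begin{enumerate}\itemsep=0pt
\item[\rm(1)] If $A\ne0$ and $B^2>AC$ at $\lambda_0$, its control jumps at $t=0$ from one root of $Au^2+2Bu+C$ to the other. Either order can be prescribed.
\item[\rm(2)] If $A=B=0$ and $C\,h_{11110}\neq0$ at $\lambda_0$, its control is unbounded.
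\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor-three}
Every smooth system that is sufficiently $C^3$-close, near $0\in\R^3$, to
\begin{gather*}
\dot x^1=u,\qquad \dot x^2=1+x^1,\qquad \dot x^3=(x^1)^3+3(x^2)^2
\end{gather*}
has an optimal trajectory with a corner.
\end{Corollary}

\begin{proof}
Let $\lambda(x)$ annihilate $v_1$ and $v_{10}$, with $dx^3$-component $1$. For the displayed system, $(a,b)=(6x^1,-6x^2)$ at $\lambda(x)$, and $(A,B,C)=(6,0,-6)$ at $\lambda(0)$. Since $x\mapsto(a,b)$ is a submersion, it still has a zero near the origin after perturbation. Theorem~\ref{thm-local}(1) applies there.
\end{proof}

\section{Optimal controls for homogeneous systems}

A point-affine isometry preserves $v_0$ and $\pm v_1$, and hence all their brackets up to sign. So a homogeneous structure whose brackets span the tangent space is locally given by left-invariant fields $v_0,v_1$ on a Lie group. We use the word \emph{homogeneous} in this sense, with $v_0,v_1$ generating the Lie algebra $\g$.

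\subsection{At most five states and one control}

Let $\ii\subset\g$ be the ideal generated by $v_1$. At a fixed time, all trajectories from a given point end in one coset of the corresponding normal subgroup. We apply the multiplier rule in that coset. An optimal control is then either analytic, or is carried by a singular extremal $\lambda(t)\in\g^*$ whose restriction to $\ii$ is nonzero at one time, and hence at all times. We consider the second alternative.

Set $V_1=\R v_1$ and $V_{k+1}=V_k+[v_0,V_k]+[v_1,V_k]$. These spaces increase strictly until they reach $\ii$, and
\begin{gather*}
V_2=\spn(v_1,v_{10}),\qquad V_3=V_2+\spn(v_{110},v_{010}).
\end{gather*}
Since $\lambda$ annihilates $V_2$, we have $V_2\ne\ii$. So $\dim V_2=2$, and $\dim V_3$ is $3$ or $4$.

\medskip
{\bf Case 3.1.} Suppose that $\dim V_3=4$. If $a$ never vanishes, then $u$ is analytic. If $a(0)=0$, say, then $\lambda(0)$ annihilates $V_3$ by Lemma~\ref{lem-basic}(2). This is impossible for $n\le4$. For $n=5$ it means that $V_3=\ker\lambda(0)$.

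In that case we claim that $(A,B)(0)\ne(0,0)$. Otherwise $v_{1110},v_{0110}\in V_3$, and $C(0)\ne0$ because $V_4\neq V_3$. Along the extremal, $A$ and $B$ are then fixed linear combinations of $a$ and $b$. Gronwall's inequality in~\eqref{ab} gives $a,b=O(t)$, and substituting this back gives
\begin{gather*}
a=O(|t|^{3/2}),\qquad b=C(0)t+o(t).
\end{gather*}
Thus $|u|\gtrsim|t|^{-1/2}$, a contradiction. By Lemma~\ref{lem-basic} and compactness, $u$ is bounded.

\medskip
{\bf Case 3.2.} Suppose that $\dim V_3=3$. There is a basis $X,X'$ of $\spn(v_0,v_1)$ with $[X,V_2]\subset V_2$. Put $Y_3=[X',v_{10}]$ and $Y_4=[X',Y_3]$. Since $[X,X']\in\R v_{10}$, the Jacobi identity gives $[X,Y_3]\in V_3$. Hence $V_3=V_2+\R Y_3$ and $V_4=V_3+\R Y_4$.

Let $S$ be the set of times at which $v_0+u(t)v_1\notin\R X$. Outside $S$, the control takes at most one value. Differentiating $h_{10}=0$ shows that $\langle\lambda,Y_3\rangle=0$ almost everywhere on $S$. An absolutely continuous function has derivative zero almost everywhere on its zero set. So we may differentiate twice more, and almost everywhere on $S$ we find
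\begin{gather*}
\lambda|_{V_4}=0,\qquad \langle\lambda,[v_0+uv_1,Y_4]\rangle=0 .
\end{gather*}
If $V_4=\ii$, which is always so for $n\le4$, then $S$ has measure zero and $u$ is constant. Otherwise $n=5$ and $\dim V_4=4$. The first condition then fixes $\lambda$ up to scale, and the second is a nontrivial affine equation for $u$, because $V_5\ne V_4$. So $u$ takes at most two values.

\subsection{Five or more states and one control}

Let $\g$ have the basis $v_1,e_1,\dots,e_{n-1}$, with nonzero brackets
\begin{gather*}
[v_1,e_i]=ie_i,\qquad [e_1,e_i]=e_{i+1}\quad(2\le i\le n-2).
\end{gather*}
We set $e_i=0$ for $i\ge n$. Below, $\lambda_0$ annihilates $v_1$, and we list its values on $e_1,e_2,\dots$. In both examples $v_0$ and $v_1$ generate $\g$, since $e_1$ and $e_2$ are eigencomponents of $v_0$ under $\operatorname{ad}v_1$.

For $n\ge5$, take $v_0=e_1+e_2+e_3$ and $\lambda_0=(6,-6,2,-1,0,\dots)$. Then
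\begin{gather*}
\langle\lambda_0,(\operatorname{ad}v_1)^kv_0\rangle=6-6\cdot2^k+2\cdot3^k,\qquad v_{010}=e_3+2e_4,\qquad v_{0010}=e_4+2e_5 .
\end{gather*}
So~\eqref{crit} holds with $(A,B,C)=(12,-2,-1)$, and there is an optimal control that jumps from $-\frac16$ to $\frac12$.

For $n\ge6$, take $v_0=e_1+e_2+2e_3+e_4$ and $\lambda_0=(-12,18,-6,3,-2,0,\dots)$. Then
\begin{gather*}
\langle\lambda_0,(\operatorname{ad}v_1)^kv_0\rangle=-12+18\cdot2^k-12\cdot3^k+3\cdot4^k,\\
v_{010}=e_3+4e_4+3e_5,\qquad v_{0010}=e_4+4e_5+3e_6 .
\end{gather*}
So~\eqref{crit} holds with $(A,B,C)=(0,0,-5)$ and $h_{11110}=72$, and Theorem~\ref{thm-local}(2) applies.

\medskip
We collect these facts in one statement.

\begin{Theorem}\label{thm-homog}
Consider homogeneous systems~\eqref{sys} with $n$ states.
\begin{enumerate}\itemsep=0pt
\item[\rm(1)] If $n\le4$, every optimal control is analytic. For each $n\ge5$, some system has an optimal control with a jump.
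\item[\rm(2)] If $n\le5$, every optimal control is bounded. For each $n\ge6$, some system has an unbounded optimal control.
\end{enumerate}
\end{Theorem}

\section{Optimal controls for generic systems}

Let $G(t,Y_0,\dots,Y_{r-1})$ be a polynomial in $t$, $t^{-1}$ and the $Y_i$, and write $G_i=\partial G/\partial Y_i$. Fix $\Lambda,\beta>0$. We call $g\in L^2(0,T)$ a \emph{$(G,\Lambda)$-profile} if $\|g\|_{L^2}\le\frac14$ and the function $Y$ defined by
\begin{gather*}
Y^{(r+1)}=g,\qquad Y(0)=\dots=Y^{(r)}(0)=0
\end{gather*}
satisfies, on $(0,T]$,
\begin{gather}\label{fuchs}
Y^{(r)}=G\big(t,Y,\dots,Y^{(r-1)}\big),\qquad \big|G_i\big(t,Y,\dots,Y^{(r-1)}\big)\big|\le\Lambda t^{i-r}.
\end{gather}
We will show that, for a sufficiently free system and small $T$, every such $g$ is within $t^\beta$ of an optimal control.

We first fix the exponents. Choose an integer $k\ge r$ such that $t^kG$ is a polynomial. Choose $\kappa\ge\Lambda+r+k+4$ with $2\kappa\notin\mathbb Z$, and put $\sigma=\kappa+2k$. Finally, choose an integer
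\begin{gather*}
m\ge\max\{2\sigma,\ 4r(\Lambda+1),\ \beta+k+3\},
\end{gather*}
and set
\begin{gather*}
m'=m+2k+1,\qquad \nu=m+3k+2,\qquad N=2\nu .
\end{gather*}
We assume that the system is $N$-free at $x_0$. All constants below are independent of the profile $g$.

\subsection{Normal forms}

A function has \emph{order at least $l$} if all its derivatives $v_{i_1}\cdots v_{i_s}\psi$ with $0\le s<l$ vanish at $x_0$. Such bounds add under multiplication. We use two known facts.
\begin{itemize}\itemsep=2pt
\item \cite{Be} There are \emph{privileged} coordinates at $x_0$: their orders are the weights $w_j\geq1$ determined by the growth of the brackets at $x_0$, which are the largest orders that a coordinate system can have. In such coordinates, a function has order at least $l$ if and only if every monomial in its Taylor series has weighted degree at least $l$.
\item \cite{HM} For an $N$-free system, the numbers $v_{i_1}\cdots v_{i_s}\psi(x_0)$ with $s\le N$ can be prescribed arbitrarily by the choice of a smooth function $\psi$.
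\end{itemize}

One of the privileged coordinates of weight one has a zero set transverse to $v_1$. Let $\theta$ be the time along $v_1$ from this hypersurface. For any function $\psi$, let $\bar\psi$ be the $v_1$-invariant function that agrees with $\psi$ on the hypersurface. Taylor's formula gives, for every $l$,
\begin{gather}\label{bar}
\bar\psi=\sum_{i<l}\frac{(-\theta)^i}{i!}\,v_1^i\psi+\theta^l\cdot(\text{a smooth function}).
\end{gather}
Hence $\psi\mapsto\bar\psi$ does not decrease orders. Applying it to the remaining coordinates, we obtain privileged coordinates $(\theta,y)$ in which the system has the form~\eqref{goh}. We write $w_j$ for the weight of $y_j$. The component $f^j=v_0y_j$ has order at least $w_j-1$.

\begin{Lemma}\label{lem-prim}
For every smooth function $\psi_0(\theta,y)$ there is a function $\psi(y)$ with $\psi(0)=0$ such that $v_0\psi-\psi_0$ has order at least $N$.
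\end{Lemma}

\begin{proof}
By~\cite{HM}, there is a function $\psi$ vanishing at $x_0$ such that $v_0\psi-\psi_0$ and $v_1\psi$ both have order at least $N$. By~\eqref{bar}, $\bar\psi-\psi$ has order at least $N+1$. So $\bar\psi$ has the required property.
\end{proof}

Subtracting from $\theta$ the function that the lemma gives for $\psi_0=f^0$, we may assume that $f^0$ has order at least $N$. Next put $\eta_r=\theta$, and use the lemma to choose functions $\eta_{r-1}(y),\dots,\eta_0(y)$ that vanish at $0$ and satisfy the first equation below. Writing $\eta=(\eta_0,\dots,\eta_{r-1})$, we also choose $\zeta(t,y)$ satisfying the second:
\begin{gather}\label{nf}
v_0\eta_i=\eta_{i+1}+R_i,\qquad (\partial_t+v_0)\zeta=\tfrac12P^2+R,\qquad\text{where } P=t^k\big(\theta-G(t,\eta)\big).
\end{gather}
Here the $R_i$ have order at least $N$, and $R$ is a polynomial in $t$ whose coefficients have order at least $N$. To find $\zeta$, write $\frac12P^2=\sum t^lF_l$ and $\zeta=\sum t^l\zeta_l(y)$. Then apply the lemma to $\psi_0=F_l-(l+1)\zeta_{l+1}$, in decreasing order of $l$.

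Put $\rho=\sqrt t$, and consider the box
\begin{gather*}
\mathcal B_t=\{|\theta|\le\rho,\ |y_j|\le\rho^{w_j}\}.
\end{gather*}
A function of order at least $l$ is $O(\rho^l)$ on $\mathcal B_t$, and so are its \emph{scaled derivatives}, by which we mean its first and second derivatives with respect to $\rho\,\partial_\theta$ and $\rho^{w_j}\partial_{y_j}$. We call a function \emph{flat} if it and its scaled derivatives are $O(t^\nu)$ on $\mathcal B_t$. Thus $f^0$, $R_i$ and $R$ are flat.

Suppose that $|\theta(t)|\le\sqrt t$ on $[0,T]$ and that $\dot y=f(\theta,y)$, $y(0)=0$. Then $(\theta(t),y(t))\in\mathcal B_t$ for small $T$. Indeed, up to time $t$ and as long as the curve stays in $\mathcal B_t$, we have $\dot y_j=O(\rho^{w_j-1})$, and therefore $y_j=O(\rho^{w_j+1})$. In particular, this applies to every trajectory from $x_0$ with $\|u\|_{L^2}\le\frac12$.

\subsection{Construction of the trajectory}

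We look for a trajectory from $x_0$ together with multipliers $q_0(t),\dots,q_{r-1}(t)\in\R$ and $\pi(t)\in\R^{n-1}$ that vanish at $t=0$. Set $q_{-1}=0$ and
\begin{gather*}
H(t,\theta,y)=R+\sum_iq_i(t)R_i+\langle\pi(t),f\rangle .
\end{gather*}
With one more unknown function $Q(t)$, the equations to be solved along the trajectory are
\begin{gather}
\dot y=f,\qquad \dot q_i=QG_i(t,\eta)-q_{i-1},\qquad \dot\pi=-\partial_yH,\label{mult}\\
Q=-q_{r-1}-\partial_\theta H,\qquad \theta=G(t,\eta)+t^{-2k}Q.\label{stat}
\end{gather}
We write $\theta=Y^{(r)}+z$. Let $\mathcal K$ be the set of pairs $(z,Q)$ of Lipschitz functions on $[0,T]$ with
\begin{gather*}
|z|\le t^m,\qquad|\dot z|\le t^{m-k-2},\qquad|Q|\le t^{m'},\qquad|\dot Q|\le1 .
\end{gather*}
This set is convex, and compact in the uniform norm. Given $(z,Q)\in\mathcal K$, we solve~\eqref{mult} for $y$, $q$ and $\pi$ in turn, and define
\begin{gather*}
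\tilde Q=-q_{r-1}-\partial_\theta H,\qquad \tilde z=G(t,\eta)-Y^{(r)}+t^{-2k}\tilde Q .
\end{gather*}
We check that $(\tilde z,\tilde Q)\in\mathcal K$ when $T$ is small.

Since $|Y^{(r)}|\le\frac14\sqrt t$, the curve $(\theta,y)$ lies in $\mathcal B_t$. Integrating the first equation of~\eqref{nf} repeatedly gives
\begin{gather}\label{eta}
\big|\eta_i-Y^{(i)}\big|\le\frac2m\,t^{m+r-i}\qquad(0\le i<r).
\end{gather}
The derivatives of $G$ in $\eta$ are $O(t^{-k})$. So~\eqref{fuchs} implies that
\begin{gather}\label{Gi}
|G_i|\le(\Lambda+1)t^{i-r}
\end{gather}
on the segment from $(Y,\dots,Y^{(r-1)})$ to $\eta$. By induction on $i$,
\begin{gather*}
|q_i|\le\frac{2(\Lambda+1)}{m}\,t^{m'+i+1-r}.
\end{gather*}
To estimate $\pi$, fix $t$ and $\rho=\sqrt t$. On $[0,t]$ we have
\begin{gather*}
\rho^{w_j}|\dot\pi_j|\lesssim\rho^N+\rho^{-1}\sum_i\rho^{w_i}|\pi_i| .
\end{gather*}
Gronwall's inequality gives $\pi_j=O(\rho^{N+2-w_j})$ and $\dot\pi_j=O(\rho^{N-w_j})$. Therefore $H$ is flat. From these bounds and the choice of $m$,
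\begin{gather*}
|\tilde Q|\le\tfrac12t^{m'}+O(t^{\nu-1/2})\le t^{m'},\qquad |\tilde z|\le\frac{2r(\Lambda+1)}m\,t^m+t^{m+1}\le t^m .
\end{gather*}
It remains to bound the derivatives. Differentiating the ODE in~\eqref{fuchs} gives $\dot\theta=O(t^{-k-1})$. Hence
\begin{gather*}
\frac d{dt}\partial_\theta H=O(t^{\nu-1})(1+|\dot\theta|)=O(t^{m'-1}),
\end{gather*}
and so $d\tilde Q/dt=O(t^{m'-1})$. By~\eqref{nf} and~\eqref{eta}, the derivative of $G(t,\eta)-G(t,Y,\dots,Y^{(r-1)})$ is $O(t^{m-k-1})$. Thus $d\tilde z/dt=O(t^{m-k-1})$, and $(\tilde z,\tilde Q)\in\mathcal K$.

The map $(z,Q)\mapsto(\tilde z,\tilde Q)$ is continuous, by continuous dependence for ODEs and dominated convergence. Schauder's theorem provides a fixed point, which solves~\eqref{mult} and~\eqref{stat}. We mark quantities along this trajectory with a star. By~\eqref{stat}, $P_*=t^{-k}Q=O(t^m)$, and the control satisfies
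\begin{gather*}
|u_*-g|=|\dot z-f^0|\le t^\beta,\qquad\text{so that}\qquad \|u_*\|_{L^2}\le\tfrac12 .
\end{gather*}
For $t>0$, the equation $t^{2k}(\theta-G)+q_{r-1}+\partial_\theta H=0$ has $\theta$-derivative $t^{2k}+O(t^{\nu-1})\neq0$. It determines $\theta$ smoothly from $(t,y,q,\pi)$, so $u_*$ is smooth on $(0,T]$.

\subsection{Optimality}

Let $(\theta_*+\phi,y_*+\xi)$ be any trajectory with the same endpoints whose control has $\|u\|_{L^2}\le\frac12$. We will show that $\phi$ and $\xi$ vanish. We write $\delta$ for the difference between the values of a function on the two trajectories. Put
\begin{gather*}
\Xi=\sum_j\rho^{-w_j}|\xi_j|,\qquad \mathcal E=|\phi|+\Xi .
\end{gather*}
Both trajectories lie in $\mathcal B_t$, so $\mathcal E$ is bounded. The proof consists of three estimates.

First we bound $\delta P$. Consider $S(t,y)=\zeta+\sum q_i\eta_i+\langle\pi,y\rangle$, formed with the multipliers found above. Along any trajectory,
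\begin{gather*}
\dot S=\tfrac12P^2+\sum_i(\dot q_i\eta_i+q_i\eta_{i+1})+H+\langle\dot\pi,y\rangle .
\end{gather*}
Subtracting, and using~\eqref{mult}, \eqref{stat} and $Q=t^kP_*$, we find
\begin{gather*}
\frac{d}{dt}\,\delta S=\tfrac12(\delta P)^2+P_*\big(\delta P-dP_*(\phi,\delta\eta)\big)+\big(\delta H-dH_*(\phi,\xi)\big).
\end{gather*}
Here $dP_*$ is the differential in $(\theta,\eta)$ and $dH_*$ is the differential in $(\theta,y)$. The two expressions in parentheses are second-order Taylor remainders. The first is $O(|\delta\eta|^2)=O(\mathcal E^2)$. The second is $O(t^{\nu-1}\mathcal E^2)$, because $H$ is flat. Since $\delta S$ vanishes at both endpoints and $m\geq2\sigma$,
\begin{gather}\label{e1}
\int_0^T(\delta P)^2\,dt\lesssim\int_0^Tt^m\mathcal E^2\,dt\le T\,\|t^\sigma\mathcal E\|^2 .
\end{gather}

Next we bound $\xi$ by $\phi$. Since $f^j$ has order at least $w_j-1$,
\begin{gather*}
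t\rho^{-w_j}|\dot\xi_j|\lesssim|\phi|+\rho\,\Xi .
\end{gather*}
We apply~\eqref{hardy} to $\xi_j$ with the exponent $\sigma-w_j/2$. It may have either sign, but it is nonzero because $2\sigma\notin\mathbb Z$. Summing over $j$ and absorbing the term $\rho\,\Xi$, we get
\begin{gather}\label{e2}
\|t^\sigma\mathcal E\|\lesssim\|t^\sigma\phi\| .
\end{gather}

Finally we bound $\phi$ by $\delta P$, starting from $\phi=\delta G+t^{-k}\delta P$. Put
\begin{gather*}
e=\sum_{i<r}t^{i-r}|\delta\eta_i|,\qquad \bar e=\min(e,t^k).
\end{gather*}
By~\eqref{nf}, $|t\dot e|\le(r+1)e+|\phi|+O(t^{\nu-r}\mathcal E)$. Where $e<t^k$, the bound~\eqref{Gi} and $|\delta\eta|\le te$ give
\begin{gather*}
|\delta G|\le(\Lambda+1)e+O(t^{2-k}e^2)\le(\Lambda+2)e .
\end{gather*}
Almost everywhere on the remaining set, $t\,d\bar e/dt=k\bar e$. In both cases,
\begin{gather*}
|t\,d\bar e/dt|\le(\kappa-1)\bar e+t^{-k}|\delta P|+O(t^{\nu-r}\mathcal E).
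\end{gather*}
Since $\bar e(T)=0$, inequality~\eqref{hardy} yields
\begin{gather*}
\|t^\kappa\bar e\|\lesssim\|t^{\kappa-k}\delta P\|+\|t^{\kappa+\nu-r}\mathcal E\| .
\end{gather*}
At all times $|\delta G|\lesssim t^{-k}\min(e,1)\le t^{-2k}\bar e$. We have $\sigma=\kappa+2k$, $\kappa-k\ge\frac12$ and $\nu-r\ge2k+1$. Therefore
\begin{gather}\label{e3}
\|t^\sigma\phi\|\lesssim\left(\int_0^T(\delta P)^2\,dt\right)^{1/2}+T\,\|t^\sigma\mathcal E\| .
\end{gather}
Together, \eqref{e1}, \eqref{e2} and \eqref{e3} give $\|t^\sigma\mathcal E\|\lesssim\sqrt T\,\|t^\sigma\mathcal E\|$. Hence $\mathcal E\equiv0$ when $T$ is small.

\subsection{Universality}

The outcome of the last three subsections is the following theorem.

\begin{Theorem}\label{thm-fuchs}
For every $G$, $\Lambda$ and $\beta$ as above there is an $N$ with the following property. If $(v_0,v_1)$ is $N$-free at $x_0$, then for all sufficiently small $T$ and every $(G,\Lambda)$-profile $g$ on $(0,T]$, there is a control $u$ from $x_0$, smooth on $(0,T]$, such that
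\begin{gather*}
|u(t)-g(t)|\le t^\beta\qquad(0<t\le T).
\end{gather*}
It is the only control of $L^2$ norm at most $\frac12$ that joins the endpoints of its trajectory in time $T$. In particular, it is the unique optimal control.
\end{Theorem}

For example, suppose that $g$ is the real part of a finite sum of terms $c\,t^\alpha(\log t)^l$ with $\operatorname{Re}\alpha>-\frac12$. Then $g$ solves a linear Euler equation of some order $r$, and so does its $(r+1)$-fold primitive. Thus the theorem applies to $g$. A nonlinear example shows that no integrability beyond finite energy can be expected.

\begin{Corollary}\label{cor-Lp}
There is an $N$ such that every system that is $N$-free at $x_0$ has an optimal control from $x_0$ that belongs to no $L^p$ with $p>2$.
\end{Corollary}

\begin{proof}
For small $t$, the function $Y=t^{5/2}/\log t$ satisfies
\begin{gather*}
\ddot Y=4t^{-1}\dot Y-\tfrac{25}4t^{-2}Y+2t^{-7}Y^3,
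\end{gather*}
and the bound in~\eqref{fuchs} holds with $r=2$. Its third derivative is asymptotic to $\frac{15}{8}t^{-1/2}/\log t$, which is in $L^2$ near $0$ but in no higher $L^p$.
\end{proof}

We can now remove the differential equation from the statement. This is our main result.

\begin{Theorem}\label{thm-univ}
For every $\varepsilon>0$ there is an $N$ with the following property. Let $(v_0,v_1)$ be $N$-free at $x_0$, and let $L>0$. Then there is a $T>0$ such that, for every locally Lipschitz function $g$ on $(0,T]$ with
\begin{gather*}
|g|\le L,\qquad|t\dot g|\le L,
\end{gather*}
there is a control $u$ from $x_0$ that is the unique optimal control for its endpoints and satisfies $|u-g|\le\varepsilon L$ on $(0,T]$.
\end{Theorem}

\begin{proof}
Replacing $v_1$ by $Lv_1$, we may take $L=1$. Extend $\gamma(s)=g(e^s)$ to $\R$ by a constant. Lemma~\ref{lem-shadow} in the Appendix, applied with $\varepsilon/2$, gives a solution $\Phi$ of a polynomial ODE of order $r$. The ODE and the bounds on $\Phi,\dots,\Phi^{(r)}$ do not depend on $\gamma$.

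Put $Y=t^{r+1}\Phi(\log t)$ and $D=d/ds$. Then
\begin{gather*}
t^{i-r-1}Y^{(i)}=(D+r+1)(D+r)\cdots(D+r+2-i)\Phi .
\end{gather*}
For $i=r+1$ this shows that $|Y^{(r+1)}-g|\le\varepsilon/2$. For $i\le r$ the left sides are uniformly bounded, and they are related to $\Phi,\dots,\Phi^{(r)}$ by a constant unipotent matrix. So $Y,\dots,Y^{(r)}$ vanish at $0$, and
\begin{gather*}
Y^{(r)}=t\,\tilde G\big(t^{-r-1}Y,\ t^{-r}\dot Y,\dots,t^{-2}Y^{(r-1)}\big)
\end{gather*}
for a fixed polynomial $\tilde G$. Since the arguments of $\tilde G$ are bounded, \eqref{fuchs} holds with a fixed $\Lambda$. Thus $Y^{(r+1)}$ is a $(G,\Lambda)$-profile for small $T$, where $G$ and $\Lambda$ depend only on $\varepsilon$. Apply Theorem~\ref{thm-fuchs} with $\beta=1$ and $T\le\varepsilon/2$.
\end{proof}

Finally, we check that the hypothesis of these results is generic.

\begin{Lemma}\label{lem-generic}
Let $n_N$ be the dimension of the free nilpotent Lie algebra of step $N$ on two generators.
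\begin{enumerate}\itemsep=0pt
\item[\rm(1)] If $n\ge n_N$, then all systems in a residual set for the Whitney $C^\infty$ topology are $N$-free on an open dense subset of $M$.
\item[\rm(2)] If $d\ge2^{N+1}$, then all pairs $(v_0,v_1)$ in an open dense subset of $\mathfrak{su}(d)^2$ define homogeneous systems on $SU(d)$ that are $N$-free at every point.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) The independence required of the brackets of length at most $N$ is a Zariski open condition on jets. So is the condition that the brackets of length at most $n$ span. The first is satisfied on the product of the free nilpotent group with $\R^{n-n_N}$, and the second on a filiform group. Hence the jets that fail either condition form a proper algebraic subset, and Thom's transversality theorem applies.

(2) Again both conditions are Zariski open, so it suffices to satisfy each of them in the complexification $\mathfrak{sl}(d,\mathbb C)$. This algebra has two generators. It also contains the free nilpotent algebra, which acts faithfully on the tensor algebra of $\mathbb C^2$ truncated above degree $N$.
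\end{proof}

\section{Conclusion}

The analytic behavior of the homogeneous examples in~\cite{CMW} persists for exactly one more dimension. Jumps appear with five states and unbounded controls with six. With sufficiently many states, the optimal controls of a generic system follow, to any preassigned accuracy, every bounded pattern that is Lipschitz in $\log t$. This sharpens the contrast between affine and linear distributions drawn in~\cite{CMW}, since in the driftless case even a corner is impossible~\cite{HL}.

The controls of Section~4 are irregular only at the initial time, so there is no conflict with the generic results of~\cite{BK97,BS}. Those results limit the set of exceptional times, whereas ours describe what can happen as one such time is approached. We have not tried to find the smallest admissible $N$, and we make no claim about the size of the set of endpoints reached by these trajectories.

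\appendix
\section{A polynomial equation that follows every Lipschitz function}

In this appendix we construct the ODE used for Theorem~\ref{thm-univ}. The first step produces arbitrary sequences of transition layers by means of lower and upper solutions, in the spirit of~\cite{AMP}. The second step encodes a function in such a sequence and recovers it with a linear filter, as in sigma-delta modulation~\cite{DD}.

\begin{Lemma}\label{lem-bits}
For every $\delta\in(0,1)$ there are a polynomial $\Pi$ and a $1$-periodic trigonometric polynomial $w$ with the following property. For every sequence of signs $(\epsilon_l)_{l\in\mathbb Z}$, the equation
\begin{gather}\label{duff}
\chi''=\Pi(\chi)-w(s)
\end{gather}
has a solution on $\R$ with $|\chi|\le2$ and $\int_l^{l+1}|\chi-\epsilon_l|\,ds\le\delta$ for all $l$.
\end{Lemma}

\begin{proof}
Put $c=\delta/10$. We choose two smooth functions on $[0,1]$. The function $\alpha$ rises from $-1-c$ to $1-c$ within $(0,c)$ and returns within $(1-c,1)$. The function $\beta$ falls from $1+c$ to $-1+c$ within $(0,c)$ and returns within $(1-c,1)$. The four transitions are monotone and occupy disjoint closed intervals, and the functions are locally constant outside their own transitions. We arrange that $\alpha''>0$ where $\alpha=-1+c$, and that $\beta''<0$ where $\beta=1-c$.

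Take $K>\max(|\alpha''|,|\beta''|)$. Choose a continuous function $\Pi$ with
\begin{gather*}
|\Pi|\le K,\qquad\Pi(\pm1+c)=K,\qquad\Pi(\pm1-c)=-K,
\end{gather*}
which is positive only very near $\pm1+c$ and negative only very near $\pm1-c$. Then $\Pi(\alpha)-\alpha''<K$ and $\Pi(\beta)-\beta''>-K$ everywhere. At each $s$, either $\Pi(\alpha)-\alpha''=-K$ or $\Pi(\beta)-\beta''=K$. So there is a trigonometric polynomial $w$ with
\begin{gather*}
\max\{\Pi(-1-c),\ \Pi(\alpha)-\alpha''\}<w<\min\{\Pi(1+c),\ \Pi(\beta)-\beta''\}.
\end{gather*}
These strict inequalities survive when $\Pi$ is replaced by a close polynomial approximation on $[-2,2]$.

On $[l,l+1]$, take the pair $(\alpha(s-l),\,1+c)$ if $\epsilon_l=1$, and the pair $(-1-c,\,\beta(s-l))$ if $\epsilon_l=-1$. These pieces form a smooth lower solution and a smooth upper solution of~\eqref{duff}, with the lower one below the upper one. On every compact interval there is then a solution lying between them~\cite{DH}. The Arzel\`a--Ascoli theorem gives such a solution on $\R$. It satisfies $\int_l^{l+1}|\chi-\epsilon_l|\,ds\le c+2c(2+c)\le\delta$.
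\end{proof}

\begin{Lemma}\label{lem-shadow}
For every $\varepsilon>0$ there are an integer $r$, a polynomial $G_0$ and a constant $K$ with the following property. For every $1$-Lipschitz function $\gamma\colon\R\to[-1,1]$, the equation $\Phi^{(r)}=G_0(\Phi,\dots,\Phi^{(r-1)})$ has a solution on $\R$ with $|\Phi^{(i)}|\le K$ for $i\le r$ and
\begin{gather*}
\big|(D+1)(D+2)\cdots(D+r+1)\Phi-\gamma\big|\le\varepsilon,\qquad D=d/ds .
\end{gather*}
\end{Lemma}

\begin{proof}
We use a small number $\delta$ and large integers $\ell\le m$, to be chosen in that order and independently of $\gamma$. Put $\omega=m/\delta$.

Let $\Sigma$ be the step function equal to $\epsilon_l$ on $[l/\omega,(l+1)/\omega)$. Working outwards from $s=0$, choose each sign so that $\int_0^s(\Sigma-\gamma)$ initially moves towards zero on the next cell. This integral is monotone on each cell and changes there by at most $2/\omega$, so it stays in $[-2/\omega,2/\omega]$. Let $\chi$ be the solution given by Lemma~\ref{lem-bits}, and put $\chi_\omega(s)=\chi(\omega s)$. Then
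\begin{gather}\label{weak}
\left|\int_{s-x}^s(\chi_\omega-\gamma)\right|\le\delta x+\frac6\omega\qquad(x\ge0).
\end{gather}
By~\eqref{duff}, every derivative of $\chi$ is bounded in terms of $\delta$ and its order. Applying to~\eqref{duff} a constant-coefficient operator that annihilates $w$, we see that $\chi$ solves an autonomous polynomial ODE of some order $d=d(\delta)$, solved for the highest derivative. The same holds for $\chi_\omega$.

Set $r=m+\ell+d$ and
\begin{gather*}
p(D)=\prod_{j=1}^m(D+j)\prod_{j=m+1}^{m+\ell}\Big(D+\frac j2\Big).
\end{gather*}
Let $\Phi$ be the bounded solution of $p(D)\Phi=\frac{p(0)}{(r+1)!}\chi_\omega$. Substituting this relation into the ODE for $\chi_\omega$ gives an ODE of order $r$ of the required form. Neither this ODE nor the bounds on the derivatives of $\Phi$ depend on $\gamma$.

Let $E_j=(1+2D/j)^{-1}$. This is convolution with the probability density $\frac j2e^{-jx/2}$ on $x\ge0$, which has mean $2/j$. Since $(1+D/j)E_j=\frac12(1+E_j)$, we have
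\begin{gather}\label{avg}
\prod_{j=1}^{r+1}(D+j)\,\Phi=2^{-\ell}\sum_JK_J\chi_\omega,\qquad K_J=\prod_{j\in J}E_j\prod_{i=m+\ell+1}^{r+1}\Big(1+\frac Di\Big),
\end{gather}
where $J$ runs over the subsets of $\{m+1,\dots,m+\ell\}$. The last product has $d+1$ factors.

Suppose that $|J|\ge d+2$. We pair each factor $1+D/i$ with one of the $E_j$, using
\begin{gather*}
\Big(1+\frac Di\Big)E_j=\frac j{2i}+\Big(1-\frac j{2i}\Big)E_j .
\end{gather*}
This shows that $K_J$ is a composition of convolutions with probability measures on $[0,\infty)$, of total mean at most $2\ell/m$, and that at least one of them is an unpaired $E_j$. In particular $|K_J\gamma-\gamma|\le2\ell/m$. An integration by parts and~\eqref{weak} give
\begin{gather*}
|E_j(\chi_\omega-\gamma)|\le\int_0^\infty\frac{j^2}4e^{-jx/2}\Big(\delta x+\frac6\omega\Big)dx=\delta+\frac{3j}\omega\le7\delta .
\end{gather*}
Hence $|K_J\chi_\omega-\gamma|\le7\delta+2\ell/m$.

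For the remaining sets $J$ we use $\omega/i\le1/\delta$, which gives $|K_J\chi_\omega-\gamma|\le C(\delta)$ with $C(\delta)$ independent of $\ell$ and $m$. There are at most $(\ell+1)^{d+1}$ such sets. So the left side of~\eqref{avg} differs from $\gamma$ by at most
\begin{gather*}
7\delta+C(\delta)(\ell+1)^{d+1}2^{-\ell}+\frac{2\ell}m .
\end{gather*}
Choosing $\delta$, then $\ell$, then $m$ makes this less than $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}\footnotesize\itemsep=0pt

\bibitem{AMP} Angenent S.B., Mallet-Paret J., Peletier L.A., Stable transition layers in a semilinear boundary value problem, \textit{J.~Differential Equations} \textbf{67} (1987), 212--242.

\bibitem{Be} Bella\"iche A., The tangent space in sub-Riemannian geometry, in Sub-Riemannian Geometry, \textit{Progr. Math.}, Vol.~144, Birkh\"auser, Basel, 1996, 1--78.

\bibitem{BS} Boarotto F., Sigalotti M., Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, \textit{Ann. Inst. H.~Poincar\'e Anal. Non Lin\'eaire} \textbf{36} (2019), 327--346, arXiv:1705.10055.

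\bibitem{BK93} Bonnard B., Kupka I., Th\'eorie des singularit\'es de l'application entr\'ee/sortie et optimalit\'e des trajectoires singuli\`eres dans le probl\`eme du temps minimal, \textit{Forum Math.} \textbf{5} (1993), 111--159.

\bibitem{BK97} Bonnard B., Kupka I., Generic properties of singular trajectories, \textit{Ann. Inst. H.~Poincar\'e Anal. Non Lin\'eaire} \textbf{14} (1997), 167--186.

\bibitem{CJM} Chitour Y., Jean F., Monti R., Rifford L., Sacchelli L., Sigalotti M., Socionovo A., Not all sub-Riemannian minimizing geodesics are smooth, arXiv:2501.18920.

\bibitem{CJT} Chitour Y., Jean F., Tr\'elat E., Singular trajectories of control-affine systems, \textit{SIAM J. Control Optim.} \textbf{47} (2008), 1078--1095, arXiv:math/0607455.

\bibitem{CMW} Clelland J.N., Moseley C.G., Wilkens G.R., Geometry of optimal control for control-affine systems, \textit{SIGMA} \textbf{9} (2013), 034, arXiv:1206.1101.

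\bibitem{DD} Daubechies I., DeVore R., Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, \textit{Ann. of Math.} \textbf{158} (2003), 679--710.

\bibitem{DH} De Coster C., Habets P., Two-point boundary value problems: lower and upper solutions, Elsevier, Amsterdam, 2006.

\bibitem{Ha} Hakavuori E., ODE trajectories as abnormal curves in Carnot groups, \textit{J.~Differential Equations} \textbf{300} (2021), 458--486.

\bibitem{HL} Hakavuori E., Le Donne E., Non-minimality of corners in subriemannian geometry, \textit{Invent. Math.} \textbf{206} (2016), 693--704.

\bibitem{HM} H\"ormander L., Melin A., Free systems of vector fields, \textit{Ark. Mat.} \textbf{16} (1978), 83--88.

\bibitem{Ku} Kupka I., The ubiquity of Fuller's phenomenon, in Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, 313--350.

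\bibitem{LS} Liu W., Sussmann H.J., Shortest paths for sub-Riemannian metrics on rank-two distributions, \textit{Mem. Amer. Math. Soc.} \textbf{118} (1995), no.~564.

\bibitem{Ma} Mani\`a B., Sopra un esempio di Lavrentieff, \textit{Boll. Un. Mat. Ital.} \textbf{13} (1934), 147--153.

\bibitem{RSS} Rossi T., Schiavoni Piazza A.J.A., Socionovo A., Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds, arXiv:2603.23068.

\bibitem{ST} Sarychev A.V., Torres D.F.M., Lipschitzian regularity of minimizers for optimal control problems with control-affine dynamics, \textit{Appl. Math. Optim.} \textbf{41} (2000), 237--254.

\bibitem{Su} Sussmann H.J., A weak regularity theorem for real analytic optimal control problems, \textit{Rev. Mat. Iberoamericana} \textbf{2} (1986), 307--317.

\bibitem{ZZ} Zelenko I., Zhitomirskii M., Rigid paths of generic 2-distributions on 3-manifolds, \textit{Duke Math.~J.} \textbf{79} (1995), 281--307.

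\bibitem{ZLH} Zelikin M.I., Lokutsievskii L.V., Hildebrand R., Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side, \textit{J.~Math. Sci.} \textbf{221} (2017), 1--136.

\end{thebibliography}
\end{document}
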